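# Why distillation helps narrow students: a dimension perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical account of knowledge distillation holds that a teacher helps by approximating the Bayes class-probabilities, which lowers the variance of the student's objective. On this account, the benefit disappears with unlimited data. We prove that distillation has another benefit, which survives unlimited data and exact optimisation: it can remove almost all of the *width* a student needs.

For each $\epsilon>0$, we construct a retrieval problem with $L$ labels on which *double-distillation* yields perfect recall at embedding width $L^{o(1)}$. At every width up to $L^{1-\epsilon}$, all near-minimisers of the softmax risk have recall at most $\epsilon$, whether they use one-hot labels or the Bayes teacher. At these widths, *every* nonnegative convex loss that treats labels symmetrically has a near-minimiser that fails as badly. Finally, a slightly biased teacher makes ordinary distillation succeed at width $L^{o(1)}$, so the Bayes teacher can be far from the best one.

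## 1 Introduction

Distillation trains a small "student" model on the predictions of a larger "teacher" (Ba and Caruana, 2014; Hinton et al., 2015). It often produces a student that direct training on the same architecture fails to find. Why should a teacher be needed to reach a solution that the student can already represent?

Menon et al. (2020) gave an influential answer. The ideal teacher reports the Bayes class-probabilities, and these give a less variable estimate of the risk than one-hot labels do. Both estimates have the same mean, so the advantage is one of sample size.

Their work also contains a finding that calls for a different explanation. For retrieval, they proposed *double-distillation*, in which the teacher additionally decides which labels count as negatives. On AmazonCat-13K, ordinary distillation raised the precision@1 of a width-8 student from 0.79 to 0.81. Double-distillation raised it to 0.86, above its width-512 teacher. No guarantee was given for this objective.

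In this paper, we study what a teacher can offer when samples are free and width is scarce. Our analysis rests on one distinction: *the width needed to represent a good retriever can be far below the width at which a convex loss rewards one*. Our contributions are:

1. We show that double-distillation retrieves perfectly as soon as the student can separate relevant from irrelevant labels. We then construct a problem where width $L^{o(1)}$ suffices for this (§3).
2. We prove a *collapse* theorem for this problem. Any student of width at most $L^{1-\epsilon}$ can have almost all of its label embeddings merged into two points, at negligible cost under all nonnegative, convex, symmetric losses at once (§4.2).
3. We show that all near-optimal softmax students of these widths fail under the Bayes teacher (§4.3), although much narrower ones succeed under a teacher with vanishing bias.

The lower bounds are the main results. They are unconditional, allow both instance and label embeddings to be learned, and place no bound on norms.

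## 2 Background and notation

We fix notation for retrieval and distillation, and then review earlier work.

### 2.1 Multiclass retrieval

A problem consists of a distribution on a finite instance set $\mathcal X$, together with Bayes class-probabilities $p^*(x)$ over the labels $[L]$. The *relevant set* $Y(x)$ is the support of $p^*(x)$. The problem is *$k$-sparse* if $|Y(x)|\le k$ for all $x$. It is *flat* if each $p^*(x)$ is uniform on $Y(x)$. Flat problems arise whenever a multilabel example is split into one example per label.

A student of *width* $d$ has scores
$$f_y(x)=\langle u(x),v_y\rangle,\qquad u:\mathcal X\to\mathbb R^d,\quad v_1,\dots,v_L\in\mathbb R^d,$$
with $u$ and $v$ arbitrary. We write $\mathcal F_d$ for this class. The *recall* of $f$ is one minus its top-$k$ risk:
$$\operatorname{Rec}(f)=\mathbb E\sum_{y\in\operatorname{top}_k(f(x))}p^*_y(x),$$
where ties are broken uniformly at random.

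We call a loss $\ell:[L]\times\mathbb R^L\to[0,\infty)$ *admissible* if it is convex in the scores and symmetric in the labels. Symmetry means that, for every permutation $\pi$,
$$\ell\big(y,(s_{\pi(1)},\dots,s_{\pi(L)})\big)=\ell(\pi(y),s).$$
The main example is the softmax cross-entropy $\ell(y,s)=-s_y+\log\sum_z e^{s_z}$. Others are the usual one-versus-all, pairwise and multiclass hinge losses, and the expected sampled softmax with uniform negatives. Label smoothing preserves admissibility.

The risk is
$$R_\ell(f)=\mathbb E\sum_y p^*_y(x)\,\ell(y,f(x)),$$
and we write $R$ for the softmax risk. A student is *$\eta$-optimal* for a risk at width $d$ if it lies in $\mathcal F_d$ and is within $\eta$ of the infimum over $\mathcal F_d$.

### 2.2 Distillation and double-distillation

Ordinary distillation replaces $p^*$ in the risk by a teacher $p^{\rm t}$. With the Bayes teacher $p^{\rm t}=p^*$, it has the same population objective as one-hot training. For flat problems, temperature scaling leaves this teacher unchanged.

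Double-distillation also weights the negatives by a non-increasing function $\Psi$ of the teacher's probabilities:
$$R_{\rm dd}(f)=\mathbb E\sum_y p^{\rm t}_y(x)\log\Big(1+\sum_{z\ne y}\Psi(p^{\rm t}_z(x))\,e^{f_z(x)-f_y(x)}\Big).\tag{1}$$
This is the push-loss form discussed by Menon et al. (2020, §4.2). Their displayed objective also applies $\Psi$ to the term $z=y$, whereas our guarantee is for (1), where that term has weight one.

We take $p^{\rm t}=p^*$ and $\Psi(p)=\mathbf 1[p=0]$ in (1). For flat problems, this is, up to normalisation, the decoupled softmax of Gupta et al. (2024).

### 2.3 Existing explanations and lower bounds

The statistical view was developed further by Dao et al. (2021). Recent analyses of the estimation and optimisation benefits of soft labels include Ghosh et al. (2026), Morad et al. (2026) and Xie et al. (2026). We consider instead the global optimum of the population objective.

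Work on embedding width has largely concerned representation. Yang et al. (2018) bound the rank of the log-probabilities that a softmax can express. Weller et al. (2025) relate the width needed for retrieval to sign-rank. Hatami et al. (2020) show that constant sign-rank can force tiny margins. These results do not determine what a loss selects when a perfect retriever is available and norms are unrestricted.

Convex surrogates are known to fail for linear classifiers under label noise (Long and Servedio, 2010; Daniely et al., 2014). Ramaswamy and Agarwal (2016) bound the dimension needed for exact calibration on all class-probability vectors.

Closest in spirit to our lower bounds are two works. Feldman et al. (2017) limit convex relaxations through statistical queries, under boundedness conditions. Kamath et al. (2020) give spectral lower bounds on the dimension needed for small squared loss. Our result treats all admissible losses with unbounded scores. It also concerns the *ranking* a student produces, which a lower bound on its loss does not control.

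## 3 Distillation through a width lens

We now state the main result. Throughout, $\epsilon$ is fixed, implied constants depend only on $\epsilon$, and
$$\delta=\exp\big(-(\log\log L)^2\big).$$
Thus $\delta$ is eventually below every inverse power of $\log L$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all sufficiently large $L$, there are a flat $k$-sparse problem with $k\le\epsilon L$ and a width*
$$r\le\exp\Big(O\big(\sqrt{\log L}\,(\log\log L)^2\big)\Big)=L^{o(1)}$$
*with the following properties.*

**(a)** *At every width $d\ge r$, every $\eta$-optimal student for double-distillation has recall at least $1-\eta/\log 2$.*

**(b)** *There is a teacher with $\max_x\|p^{\rm t}(x)-p^*(x)\|_1=O(\delta)$ such that, at every width $d\ge r$, every $\eta$-optimal student for its ordinary distilled softmax risk has recall at least $1-\sqrt{2\eta}-O(\delta)$.*

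**(c)** *At every width $1\le d\le L^{1-\epsilon}$, every $c$-optimal student for the softmax risk $R$ has recall at most $\epsilon$.*

**(d)** *For every $1\le d\le L^{1-\epsilon}$ and $f\in\mathcal F_d$, there is $f'\in\mathcal F_d$ with recall at most $\epsilon$ such that, for all admissible $\ell$,*
$$R_\ell(f')\le(1+O(\delta))\,R_\ell(f)+L^{-2}\,\ell(1,0).\tag{2}$$

Two observations drive the proof:

1. a pseudorandom set of labels can become separable at small width when a few labels are added to it;
2. on a pseudorandom set, convex symmetric losses cannot reward a narrow student for distinguishing the labels.

This section establishes the first, along with (a) and (b). Section 4 establishes the second, along with (c) and (d).

### 3.1 Double-distillation needs no spare width

Say that $f$ *separates* a problem if $f_y(x)>f_z(x)$ whenever $y\in Y(x)$ and $z\notin Y(x)$.

**Proposition 2.** *Consider any $k$-sparse problem.*

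1. *If some student in $\mathcal F_d$ separates it, then every $\eta$-optimal student for $R_{\rm dd}$ at width $d$ has recall at least $1-\eta/\log2$.*
2. *Every student satisfies $\operatorname{Rec}(f)\ge1-\mathbb E\|\operatorname{softmax}(f(x))-p^*(x)\|_1$.*

*Proof.* Scaling up a separating student sends (1) to zero, so an $\eta$-optimal student has $R_{\rm dd}(f)\le\eta$. If a relevant label $y$ is not retrieved, then some irrelevant label is, because $|Y(x)|\le k$. That label scores at least as high as $y$, so the logarithm in (1) is at least $\log2$. Hence $1-\operatorname{Rec}(f)\le R_{\rm dd}(f)/\log2$.

For the second claim, let $\hat p=\operatorname{softmax}(f(x))$ and let $K$ be the retrieved set. Then $\hat p(K)\ge\hat p(Y(x))$. Replacing $\hat p$ by $p^*$ changes each side by at most $\frac12\|\hat p-p^*\|_1$. ∎

### 3.2 Making a pseudorandom set separable

The construction uses the fact that a low-degree polynomial can compute a residue on all typical inputs (Aspnes et al., 1994). The same fact underlies the non-rigidity of Hadamard matrices (Alman and Williams, 2017). Giving all atypical inputs one label is an idea also used by Diakonikolas and Kane (2022) for Massart noise.

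Fix a prime $q>20/\epsilon$ and put $k=\lceil2L/q\rceil$. Split the labels into a *head* $A_1$ of size $\lceil5L/q\rceil$ and the remainder $A_2$. Let $\rho_1=2/q$ and $\rho_2=1/q$. Let $t$ be the constant given by Lemma 6 below for $\kappa=\epsilon/2$, and put $m=\lceil t\log_q(qL)\rceil$.

Choose $w_1,\dots,w_L\in\mathbb F_q^m$ so that any $t$ of them are linearly independent. This can be done greedily, since each choice must avoid at most $(qL)^{t-1}<q^m$ vectors. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and for $x\in\mathbb F_q^m$ let
$$\sigma_y(x)=\sum_{j=1}^m x_jw_{y,j}\in\mathbb Z.$$
The *core* of $x$ is
$$S(x)=\{y\in A_1:\sigma_y(x)\bmod q\in\{0,1\}\}\ \cup\ \{y\in A_2:\sigma_y(x)\bmod q=0\}.$$
For uniform $x$, the indicators $\mathbf 1[y\in S(x)]$ are $t$-wise independent, with mean $\rho_i$ on $A_i$.

Let $\bar\sigma_y$ be the mean of $\sigma_y(x)$ under uniform $x$, and let $W=\lceil q^2\sqrt{m\log(1/\delta)}\rceil$. Define the atypical labels and the relevant set by
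$$T(x)=\{y:|\sigma_y(x)-\bar\sigma_y|>W\},\qquad Y(x)=S(x)\cup T(x).$$
Finally, let $\mathcal X$ consist of those $x$ for which
$$|T(x)|\le\delta L\quad\text{and}\quad\big||S(x)\cap A_i|-\rho_i|A_i|\big|\le\delta L\quad(i=1,2).$$
Instances are uniform on $\mathcal X$, and $p^*(x)$ is uniform on $Y(x)$.

**Lemma 3.** *For large $L$, the set $\mathcal X$ contains at least half of $\mathbb F_q^m$, and every $x\in\mathcal X$ satisfies*
$$\big||Y(x)\cap A_i|-\rho_i|A_i|\big|\le2\delta L,\qquad L/q\le|Y(x)|\le k.\tag{3}$$
*Moreover, for some $r$ as in Theorem 1, $\mathcal F_r$ contains a separating student. It also contains a student whose scores equal $0$ on $S(x)\setminus T(x)$ and are at most $-1$ elsewhere.*

*Proof.* Take $x$ uniform in $\mathbb F_q^m$. Hoeffding's inequality gives $\Pr(y\in T(x))\le2\delta^2$. By Markov's inequality, $\Pr(|T(x)|>\delta L)\le2\delta$. By Chebyshev's inequality, each condition on $S(x)$ fails with probability at most $1/(\delta^2L)$. This proves the first claim. The bounds (3) follow from the definition of $\mathcal X$ and the identity $\sum_i\rho_i|A_i|=(L+|A_1|)/q$.

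Fix $y$. Whether $y\in Y(x)$ depends only on the integer $\sigma_y(x)$, and the answer changes at most $2W+2$ times as that integer increases. Placing a root at the half-integer of each change gives a polynomial $P_y$ of degree at most $2W+2$. With the right overall sign, $P_y(\sigma_y(x))$ is positive for $y\in Y(x)$ and negative otherwise.

For the second student, let $I_y$ be the set of integers within $W$ of $\bar\sigma_y$ whose residue puts $y$ in the core. Use the score
$$-\prod_{j\in I_y}(\sigma_y(x)-j)^2.$$

Both scores are polynomials in $x$ of degree at most $4W+2$. Let $u(x)$ list all monomials up to that degree, and let $v_y$ list the coefficients. The width is at most $(m+1)^{4W+2}$. Since $m=O(\log L)$ and $W=O(\sqrt{\log L}\log\log L)$, this is as claimed. ∎

*Proof of Theorem 1(a) and (b).* Part (a) follows from Lemma 3 and Proposition 2.

For (b), let $p^{\rm t}(x)$ be uniform on $S(x)\setminus T(x)$. Then
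$$\|p^{\rm t}(x)-p^*(x)\|_1=2|T(x)|/|Y(x)|\le2q\delta.$$
Scaling up the second student of Lemma 3 makes its softmax converge to $p^{\rm t}$. An $\eta$-optimal student therefore has $\mathbb E\,\mathrm{KL}(p^{\rm t}\,\|\operatorname{softmax}f)\le\eta$. Pinsker's inequality and the second part of Proposition 2 finish the proof. ∎

## 4 Convex losses meet pseudorandom labels

We now show that merging label embeddings costs a narrow student almost nothing. The idea is to write the average embedding of a group *exactly* as a nearly uniform average over its relevant labels. Exactness matters because the scores are unbounded, so any residual error could change the loss substantially.

### 4.1 Mixing scores and reweighting labels

The first lemma is the only place where the collapse theorem uses convexity and symmetry.

**Lemma 4.** *If $\ell$ is admissible and $Q$ is doubly stochastic, then*
$$\ell(z,Qs)\le\sum_yQ_{zy}\,\ell(y,s).$$

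*Proof.* By Birkhoff's theorem, there is a random permutation $\pi$ with $\Pr(\pi(z)=y)=Q_{zy}$ for all $z,y$. Then $Qs=\mathbb E(s_{\pi(1)},\dots,s_{\pi(L)})$. Jensen's inequality and symmetry give $\ell(z,Qs)\le\mathbb E\,\ell(\pi(z),s)$. ∎

Learned embeddings may contain extreme outliers. We control them with a known reweighting result.

**Lemma 5** (Cohen et al., 2015, coherence-reducing reweighting). *Given finitely many $b_y\in\mathbb R^D$ and $\beta>0$, there are weights $\gamma_y\in[0,1]$, at most $D/\beta$ of which differ from one, such that for all $y$,*
$$\gamma_y^2\,b_y^\top\Big(\sum_z\gamma_z^2b_zb_z^\top\Big)^{+}b_y\le\beta,$$
*where $+$ denotes the pseudoinverse.*

Once outliers are controlled, limited independence suffices to match a mean exactly.

**Lemma 6.** *For each $\kappa\in(0,1)$ there is an integer $t\ge2$ such that the following holds for every fixed $\rho\in(0,1]$ and all large $L$. Put $\beta=L^{-\kappa}$. Suppose that at most $L$ vectors $a_y\in\mathbb R^D$ satisfy*
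$$\sum_ya_ya_y^\top=I,\qquad\|a_y\|^2\le\beta,$$
*and that $\xi_y$ are $t$-wise independent Bernoulli$(\rho)$ variables. With probability $1-O(L^{-3})$, there is $h$ with $\|h\|_\infty=O(\beta^{1/4})$ and*
$$\sum_y\frac{\xi_y}{\rho}(1+h_y)\,a_y=\sum_ya_y.\tag{4}$$
*The implied constants depend only on $\kappa$ and $\rho$.*

*Proof.* Note that $D\le L$ and $\sum_y(a_ya_y^\top)^2\preceq\beta I$. For independent mean-zero $\zeta_y$ with $|\zeta_y|\le b$, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) therefore gives
$$\Pr\Big(\Big\|\sum_y\zeta_ya_ya_y^\top\Big\|\ge\tau\Big)\le2D\exp\Big(-\frac{\tau^2}{8b^2\beta}\Big).\tag{5}$$
Let $J=\lceil2/\kappa\rceil$, fix an even integer $M\ge20/\kappa$, and set $t=JM$.

*Splitting into blocks.* Applying (5) to a random partition shows that the indices can be split into blocks $B_0,\dots,B_J$ with
$$\Sigma_j:=\sum_{y\in B_j}a_ya_y^\top\succeq\frac{I}{2(J+1)}.$$
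Fix such a partition. For $y\in B_j$ put $\tilde a_y=\Sigma_j^{-1}a_y$, so that $\|\tilde a_y\|=O(\sqrt\beta)$. Define
$$\zeta_y=1-\frac{\xi_y}{\rho},\qquad e_j=\sum_{y\in B_j}\zeta_ya_y,\qquad Z_j=\sum_{y\in B_j}\zeta_ya_ya_y^\top,\qquad E_j=Z_j\Sigma_j^{-1}.$$
We always have $\|E_j\|=O(1)$ and $\|e_j\|=O(\sqrt L)$.

Equation (4) asks that $\sum_y(\xi_y/\rho)h_ya_y=\sum_je_j$. We solve this with right-hand side $e_0$. Cycling the roles of the blocks and adding the $J+1$ solutions then gives the lemma.

*Passing the error between blocks.* For any vector $g$,
$$\sum_{y\in B_j}\frac{\xi_y}{\rho}\langle\tilde a_y,g\rangle a_y=(I-E_j)g.\tag{6}$$
Put $g_0=e_0$ and $g_j=E_jg_{j-1}$, and set
$$h_y=\begin{cases}\langle\tilde a_y,g_{j-1}\rangle,&y\in B_j,\ 1\le j\le J,\\ \langle\tilde a_y,(I-E_0)^{-1}g_J\rangle,&y\in B_0.\end{cases}$$
By (6), block $j\ge1$ contributes $g_{j-1}-g_j$, and block $0$ contributes $g_J$. The total is $e_0$, provided the inverse exists.

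*Bounding the correction.* First suppose that the $\xi_y$ are fully independent. For $y\in B_j$ with $j\ge1$, we have $h_y=\langle\phi,e_0\rangle$, where $\phi=E_1^\top\cdots E_{j-1}^\top\tilde a_y$. This vector is independent of block $0$ and has norm $O(\sqrt\beta)$. Since $\sum_{z\in B_0}\langle\phi,a_z\rangle^2\le\|\phi\|^2$, the scalar Hoeffding inequality yields
$$\mathbb E\,h_y^M=O(\beta^{M/2}).$$
Integrating (5) also gives, for every $j$,
$$\mathbb E\operatorname{tr}Z_j^M\le D\,\mathbb E\|Z_j\|^M=O(L^2\beta^{M/2}).$$
Both $h_y^M$ and $\operatorname{tr}Z_j^M$ are polynomials of degree at most $t$ in $\xi$. Their expectations are therefore unchanged under $t$-wise independence.

Now use $\|Z_j\|^M\le\operatorname{tr}Z_j^M$, Markov's inequality and a union bound. Except with probability $O(L^2\beta^{M/4})=O(L^{-3})$, we have $\|Z_j\|\le\beta^{1/4}$ for all $j$, and $|h_y|\le\beta^{1/4}$ for all $y\notin B_0$.

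On this event, $\|E_0\|\le\frac12$, so the inverse exists and has norm at most $2$. Also $\|g_J\|=O(\beta^{J/4}\sqrt L)=O(1)$. Hence $|h_y|=O(\sqrt\beta)$ on $B_0$. ∎

### 4.2 Every narrow student collapses

We return to the problem of §3.2.

**Proposition 7.** *Let $d\le2L^{1-\epsilon}$ and $f\in\mathcal F_d$. There are sets $G_i\subseteq A_i$ with $|A_i\setminus G_i|\le3L^{1-\epsilon/2}$, and a student $f'\in\mathcal F_d$, such that:*

1. *for every $x$, the scores $f'(x)$ are constant on $G_1$ and constant on $G_2$;*
2. *inequality (2) holds for all admissible losses.*

*Proof.* Write $f_y(x)=\langle u(x),v_y\rangle$, and put $\beta=L^{-\epsilon/2}$.

*The new embeddings.* In each group $A_i$, apply Lemma 5 to the vectors $(1,v_y)\in\mathbb R^{d+1}$. Let $G_i=\{y\in A_i:\gamma_y=1\}$, so that
$$|A_i\setminus G_i|\le(d+1)/\beta\le3L^{1-\epsilon/2}=o(\delta L).$$
For $y\in A_i$, define
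$$v'_y=(1-\gamma_y)v_y+\gamma_y\mu_i,\qquad\text{where}\quad\Gamma_i=\sum_{z\in A_i}\gamma_z,\quad\mu_i=\frac1{\Gamma_i}\sum_{z\in A_i}\gamma_zv_z.$$
All labels in $G_i$ now share the embedding $\mu_i$.

*Matching the means.* For each group, whiten the vectors $\gamma_y(1,v_y)$ on their span. By Lemma 5, the whitened vectors satisfy the hypotheses of Lemma 6. Apply that lemma with $\xi_y=\mathbf 1[y\in S(x)]$, and call $x$ *good* if its conclusion holds for both groups. Restricting $x$ to $\mathcal X$ at most doubles the failure probability, so $x$ is good with probability at least $1-L^{-2}$.

Set $f'_y(x)=\langle u(x),v'_y\rangle$ for good $x$, and $f'(x)=0$ otherwise. Then $f'\in\mathcal F_d$, the first claim holds, and the instances that are not good contribute at most $L^{-2}\ell(1,0)$ to the risk.

Fix a good $x$, and write $s=f(x)$, $s'=f'(x)$ and $Y=Y(x)$. On $A_i$, define
$$\lambda_y=\frac{\xi_y(1+h_y)\gamma_y}{\rho_i\Gamma_i}.$$
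Undoing the whitening in (4) gives
$$\sum_{y\in A_i}\lambda_y=1,\qquad\sum_{y\in A_i}\lambda_yv_y=\mu_i.\tag{7}$$
Moreover, $\lambda$ vanishes outside $Y$, and $0\le\lambda_y\le\gamma_y$ for large $L$.

*Mixing the scores.* Fix a relevant label $z\in Y\cap A_i$. On $A_i$, let
$$\nu_y=\frac{\gamma_y-\gamma_z\lambda_y}{\Gamma_i-\gamma_z}.$$
By (7), this too is a probability vector whose mean embedding is $\mu_i$.

Define a matrix $Q$ with one diagonal block per group. Writing $\mathbf e_y$ for a coordinate vector, its rows within their blocks are
$$Q_{y,\cdot}=(1-\gamma_y)\mathbf e_y+\gamma_y\cdot\begin{cases}\lambda,&y=z,\\ \nu,&y\in A_i\setminus\{z\},\\ \gamma/\Gamma_{i'},&y\in A_{i'},\ i'\ne i.\end{cases}$$
Each row is a probability vector. Column $y\in A_i$ sums to
$$(1-\gamma_y)+\gamma_z\lambda_y+(\Gamma_i-\gamma_z)\nu_y=1,$$
and each column of the other block sums to $(1-\gamma_y)+\gamma_y=1$. Thus $Q$ is doubly stochastic.

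Each of the three mixing distributions has the mean embedding of its group, so $Qs=s'$. Lemma 4 gives
$$\ell(z,s')\le(1-\gamma_z)\,\ell(z,s)+\gamma_z\sum_{y\in Y\cap A_i}\lambda_y\,\ell(y,s).$$
Only relevant labels appear on the right.

*Summing over relevant labels.* Adding these inequalities over $z\in Y$ yields
$$\sum_{z\in Y}\ell(z,s')\le\sum_{y\in Y}\omega_y\,\ell(y,s),\qquad\omega_y=1-\gamma_y+\lambda_y\sum_{z\in Y\cap A_i}\gamma_z\quad(y\in A_i).\tag{8}$$
By (3), and since $\Gamma_i\ge|A_i|-o(\delta L)$ and $\|h\|_\infty=o(\delta)$,
$$\lambda_y\sum_{z\in Y\cap A_i}\gamma_z\le\frac{(1+\|h\|_\infty)(\rho_i|A_i|+2\delta L)}{\rho_i\Gamma_i}\,\gamma_y=(1+O(\delta))\,\gamma_y.$$
Hence $\omega_y\le1+O(\delta)$. As $\ell\ge0$, dividing (8) by $|Y|$ and averaging over $x$ proves (2). ∎

*Proof of Theorem 1(d).* Take $f'$ from Proposition 7. Labels in $G_i$ are tied, so they are retrieved with equal probability. For each $x$, the expected number of relevant labels retrieved is therefore at most
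$$6L^{1-\epsilon/2}+k\max_i\frac{|Y(x)\cap G_i|}{|G_i|}\le\frac{4L}{q^2}+o(L).$$
Dividing by $|Y(x)|\ge L/q$ gives $\operatorname{Rec}(f')\le4/q+o(1)\le\epsilon$. ∎

### 4.3 Bayes does not know best

Part (d) leaves open that a good retriever is also nearly optimal. For the softmax, we now rule this out. Every near-optimal student must approximate a fixed distribution that favours the head labels, and so it fills its top $k$ with them.

*Proof of Theorem 1(c).* Let $\theta=1/(L+|A_1|)\ge1/(2L)$. Let $\bar p$ equal $2\theta$ on $A_1$ and $\theta$ on $A_2$. The student $\bar f=\log\bar p$ ignores its input, has width one, and satisfies $R(\bar f)\le\log(2L)$.

*Step 1: ignoring the input is nearly optimal.* We claim that
$$R(g)\ge R(\bar f)-O(\delta\log L)\qquad\text{for all }g\in\mathcal F_{d+1}.\tag{9}$$
We may assume that $R(g)\le R(\bar f)$. Proposition 7 then gives a student $g'$, constant on each $G_i$, with $R(g')\le R(g)+O(\delta\log L)$.

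Fix $x$. Obtain $\tilde p$ from $p^*(x)$ by averaging its entries within $G_1$ and within $G_2$. Both $g'$ and $\bar f$ are constant on these sets, so their expected losses are the same under $\tilde p$ as under $p^*(x)$. The expected loss of $g'$ is thus at least the entropy $H(\tilde p)$, while that of $\bar f$ equals $H(\tilde p)+\mathrm{KL}(\tilde p\,\|\,\bar p)$.

By (3), $\tilde p_y/\bar p_y=1+O(\delta)$ on $G_1\cup G_2$. The other labels have $\tilde p_y/\bar p_y\le2q$ and total mass $O(\delta)$. Hence $\mathrm{KL}(\tilde p\,\|\,\bar p)=O(\delta)$, which proves (9).

*Step 2: near-optimal students are close to $\bar p$.* Let $f$ be $c$-optimal at width $d$, so that $R(f)\le R(\bar f)+c$. Put $\hat p=\operatorname{softmax}(f)$ and $g=(f+\bar f)/2\in\mathcal F_{d+1}$. The softmax of $g$ is proportional to $\sqrt{\hat p\,\bar p}$, and therefore
$$R(g)=\frac{R(f)+R(\bar f)}2+\mathbb E\log\sum_y\sqrt{\hat p_y\bar p_y}.$$
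Combining this with (9), $\delta\log L=o(1)$ and $-\log a\ge1-a$ gives
$$\mathbb E\sum_y\big(\sqrt{\hat p_y}-\sqrt{\bar p_y}\big)^2\le c+o(1).\tag{10}$$

*Step 3: such students retrieve head labels.* Call $y$ *misplaced* if $y\in A_1$ and $\hat p_y\le\frac32\theta$, or if $y\in A_2$ and $\hat p_y\ge\frac32\theta$. Let $N(x)$ count the misplaced labels. Each contributes at least $(\sqrt2-\sqrt{3/2})^2\theta\ge1/(60L)$ to the sum in (10). Thus
$$\mathbb E\,N(x)\le60L(c+o(1)).$$

At most $N(x)$ labels from $A_2$ are retrieved. This is immediate if $N(x)>k$. Otherwise, since $|A_1|\ge2k$, at least $k$ head labels have $\hat p_y>\frac32\theta$, so every retrieved label from $A_2$ is misplaced.

By (3), the head has Bayes mass at most $10/q+o(1)$, and each label has mass at most $q/L$. Consequently,
$$\operatorname{Rec}(f)\le\frac{10}q+60qc+o(1).$$
Taking $c=\epsilon/(200q)$ makes this at most $\epsilon$ for large $L$. ∎

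### 4.4 Discussion and implications

▷ *The loss rejects good students.* At every width between $r$ and $L^{1-\epsilon}$, the class contains a perfect retriever. By (c), its softmax risk exceeds the optimum by more than $c$. More data or a better optimiser will therefore not select it.

▷ *Teacher bias can help.* Menon et al. (2020) treat distance from $p^*$ as a cost to be traded against variance. Parts (b) and (c) show that a bias of size $o(1)$ can raise recall from at most $\epsilon$ to $1-o(1)$. This is consistent with their bound, which concerns the value of a bounded loss. It shows that closeness to Bayes does not order teachers by the quality of their students.

▷ *Familiar remedies do not prevent collapse.* Temperature scaling and label smoothing are covered by (d). Weight decay is covered too: $v'$ is a doubly stochastic average of $v$, and each instance embedding is either kept or set to zero, so neither sum of squared norms increases.

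The multiplicative form of (2) is also not an artefact of a large constant in the loss. The weights $\omega_y$ in (8) average to one. On a good instance, the increase in loss is therefore at most $O(\delta)$ times the gap between the mean and the smallest loss over relevant labels.

▷ *The teacher needs no privileged information.* In our construction, $|\mathcal X|=L^{O(1)}$. With high probability, $O(|\mathcal X|k\log(|\mathcal X|k))$ one-hot samples contain every relevant pair. The teacher that predicts uniformly over the labels seen with $x$ then equals $p^*$. With the monomial embedding of Lemma 3 held fixed, minimising (1) is a convex problem. The same data thus yields a perfect narrow student when it is passed through a teacher.

## 5 Conclusion

We showed that a teacher can reduce the width at which a student learns to retrieve from more than $L^{1-\epsilon}$ to $L^{o(1)}$, with no difference in data or optimisation. Double-distillation attains the smaller width, while every admissible one-hot loss permits collapse up to the larger one. For the softmax, the exponent is essentially the best possible (Appendix A).

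The separation is worst-case and asymptotic, and we do not claim that it accounts for the gains on any particular dataset. Two questions remain open: whether $r$ can be made polylogarithmic in $L$, and for which other losses all near-minimisers fail, as in (c).

## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- J. Ba and R. Caruana. Do deep nets really need to be deep? *NeurIPS*, 2014.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.
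- T. Dao, G. M. Kamath, V. Syrgkanis and L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021.
- I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
- V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
- A. Ghosh, B. Yu, M. Warmuth and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
- N. Gupta, D. Khatri, A. S. Rawat, S. Bhojanapalli, P. Jain and I. Dhillon. Dual-encoders for extreme multi-label classification. *ICLR*, 2024.
- H. Hatami, K. Hosseini and S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
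- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- A. K. Menon, A. S. Rawat, S. J. Reddi, S. Kim and S. Kumar. Why distillation helps: a statistical perspective. arXiv:2005.10419, 2020.
- I. Morad, N. Shlezinger and Y. C. Eldar. SGD-based knowledge distillation with Bayesian teachers: theory and guidelines. arXiv:2601.01484, 2026.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- O. Weller, M. Boratko, I. Naim and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
- A. Xie, L. Schmidt and J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230, 2026.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*, 2018.

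## A Theory: additional results

Our construction has $k=\Theta(L)$, whereas retrieval lists are usually much shorter than the label set. Theorem 1 continues to hold after adding any number of labels that are never relevant, with $L$ in the bounds denoting the original number:

- For (a) and (b), give the new labels the constant score $-1$ in Lemma 3.
- For (d), extend $Q$ by an identity block.
- For (c), extending $\bar f$ by very negative scores shows that a $c$-optimal student still has risk at most $R(\bar f)+c$. Deleting the new labels neither raises its risk nor lowers its recall, so the proof applies.

The separation is thus between widths $k^{o(1)}$ and $\Theta(k^{1-\epsilon})$, for arbitrarily large label sets. The classical moment-curve embedding (see Alon et al., 1985) shows that the softmax never needs width beyond order $k$.

**Proposition 8.** *For every $k$-sparse problem and every $d\ge2k+1$, every $\eta$-optimal softmax student at width $d$ has recall at least $1-\sqrt{2\eta}$.*

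*Proof.* Take $v_y=(1,y,\dots,y^{2k})$. Let $P_x$ be a polynomial of degree below $k$ that interpolates $\log p^*_y(x)$ on $Y(x)$. The scores
$$f_y(x)=P_x(y)-C\prod_{z\in Y(x)}(y-z)^2$$
have width $2k+1$, and their softmax tends to $p^*(x)$ as $C\to\infty$. An $\eta$-optimal student therefore has $\mathbb E\,\mathrm{KL}(p^*\,\|\operatorname{softmax}f)\le\eta$. Pinsker's inequality and Proposition 2 give the claim. ∎
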